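# Size and Slippage in Composed Networks of Automated Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Engel and Herlihy introduced sequential and parallel composition for automated market makers (AMMs). We ask how well these two operators can stand in for an arbitrary network. We consider $m$ fee-free, two-asset, constant-product pools, all stable for one valuation, and allow each pool to be divided into shares with separate reserves. Unrestricted routing attains the least possible slippage with at most $m$ swaps.

For every fixed integer $d\ge1$ and $\alpha<9^d$, we construct networks where any composition within a factor $\alpha$ of that slippage needs $\Omega(m^{1+1/(2d)})$ swaps. Conversely, for every $\epsilon>0$, some composition with $O(m^{1+\epsilon})$ swaps always comes within a factor depending only on $\epsilon$. If swaps and slippage may exceed their benchmarks by a common factor, the worst-case factor lies between $\exp(\Omega(\sqrt{\log m}))$ and $\exp(O(\sqrt{\log m\log\log m}))$. These lower bounds survive the addition of any finite set of operators that wire AMMs into a fixed two-terminal graph.

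## 1 Introduction

An *automated market maker* (AMM) holds reserves of several assets and exchanges them at rates computed from those reserves. A large trade usually passes through many AMMs. Engel and Herlihy [8] describe such trades with two operators. *Sequential composition* feeds one AMM's output to another, and *parallel composition* divides an input between two AMMs in a fixed ratio. They show that the result can again be treated as a single AMM, and they leave more complex networks for future work.

Consider a trader selling florins for guilders. She can convert florins into any of $k$ tokens $a_1,\dots,a_k$, and any of $k$ other tokens $b_1,\dots,b_k$ into guilders. Each conversion takes a chain of $k$ very deep pools. Between each $a_i$ and each $b_j$ is one shallow pool. Her best trade spreads evenly over the shallow pools and makes $3k^2$ swaps, one per pool.

This network cannot be assembled with the two operators unless some pools appear more than once. She can reproduce her best trade with about $k^3$ swaps by repeating a chain for every pair $(i,j)$. She can also get by with $5k^2$ swaps by zigzagging through three shallow pools, at about nine times the slippage. We will see that every substantial improvement on nine costs order $k^3$ swaps.

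Can this loss compound in a larger network? How many swaps does it take to keep it bounded? Would a few more operators remove it?

We answer these questions for networks of $m$ fee-free, two-asset, constant-product pools that are stable for a common valuation.

- If no pool may be used twice, composition can multiply slippage by $m/6$. A single path never multiplies it by more than $m$ (Theorem 1).
- If pools may be divided into shares, staying within a fixed factor $\alpha<9^d$ can require $\Omega(m^{1+1/(2d)})$ swaps. Compositions of size $m\,\mathrm{polylog}\,m$ can be forced to lose a factor $\exp(\Omega(\sqrt{\log m}))$. This is our main result, and it holds for all routes of bounded treewidth (Theorem 2 and Corollary 1).
- For $1\le g\le\ln m$, every such network has a composition of shares with $m^{1+3/g}(O(\log m))^{2g+4}$ swaps that loses a factor at most $(800g^2)^g$ (Theorem 3).

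Thus, for a large constant factor $\alpha$, the best exponent for the number of swaps exceeds $1$ by between $\Omega(1/\log\alpha)$ and $O(\log\log\alpha/\log\alpha)$. We do not close the remaining $\log\log$ gap.

Section 2 gives the model, and Section 3 expresses slippage as resistance. Section 4 treats undivided pools, and Section 5 proves the main lower bound. Section 6 introduces two operators that shrink a network, which Section 7 combines into the upper bound. Section 8 discusses earlier work, and Section 9 lists open problems.

## 2 Model

### 2.1 Networks

A *network* $G$ is a loopless multigraph whose vertices are assets and whose edges are fee-free constant-product pools. It has distinct *terminals* $s$ and $t$, joined by some path. The other assets are *inner*.

All pools are at their stable points for one valuation. We choose units so that all assets have equal value. Pool $e$ then holds the same amount $c_e$ of both its assets. In either direction, an input $x$ buys

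$$F_e(x)=c_e-\frac{c_e^2}{c_e+x}=\frac{x}{1+r_ex},\qquad r_e=1/c_e .$$

We call $c_e$ the pool's *conductance* and $r_e$ its *resistance*.

A *trade* of size $x$ picks a direction and an input for each pool. The trader's net balance must be at least $-x$ in $s$ and nonnegative in every other asset. Her *payout* $y$ is her net balance in $t$. Her *slippage* is $x/y-1$, the fraction by which her average price exceeds the market price.

### 2.2 Compositions

For $0<\lambda\le1$, a *$\lambda$-share* of $e$ is a pool on the same assets with conductance $\lambda c_e$. Shares keep separate states, as the operands in [8] do.

A *composition* from $u$ to $v$, with swap function $F$, is one of the following.

- A share of a pool joining $u$ and $v$. We call it a *leaf*.
- A sequential composition $E_1\otimes E_2$, where $E_1$ goes from $u$ to some asset $z$ and $E_2$ goes from $z$ to $v$. Here $F=F_2\circ F_1$.
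- A parallel composition $E_1\|E_2$ of two compositions from $u$ to $v$, with a fixed split $\theta$. Here $F(x)=F_1(\theta x)+F_2((1-\theta)x)$.

A *composition over $G$* goes from $s$ to $t$, and the shares it takes of each pool sum to at most $1$. Its *size* $|E|$ is its number of leaves, which is the number of swaps it makes. It may revisit assets and use shares of one pool in opposite directions. We write $\lambda E$ for $E$ with all shares multiplied by $\lambda$.

Our main lower bound covers a broader class. A *route* over $G$ is a connected network $H$ in which each vertex lies *over* an asset of $G$. Its terminals lie over $s$ and $t$. Each edge is a share of a pool joining the assets beneath its ends, and the shares of each pool sum to at most $1$. The size $|H|$ is the number of edges.

A composition unfolds into a route whose graph is two-terminal series-parallel, and so has treewidth at most $2$. Suppose we add finitely many operators, each substituting its operands for the edges of a fixed two-terminal graph. The resulting routes still have bounded treewidth, since the vertex sets of the substituted graphs form a tree decomposition.

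We use two standard facts [6]. Taking minors does not increase treewidth, and a simple graph with $q$ vertices and treewidth $w$ has at most $wq$ edges.

## 3 Slippage and Resistance

Let $R(G)$ be the effective resistance between the terminals. The principles of Thomson and Dirichlet [12] state that

$$R(G)=\min_f\sum_e r_ef_e^2,\qquad \frac1{R(G)}=\min_\phi\sum_{e=uv}c_e(\phi_u-\phi_v)^2 .$$

Here $f$ ranges over unit flows from $s$ to $t$, and $\phi$ over functions into $[0,1]$ with $\phi_s=0$ and $\phi_t=1$. The first sum is the flow's *energy*. Its minimizer, the *electrical flow*, is acyclic. With $m$ pools, it is therefore a convex combination of at most $m$ simple paths that follow its direction.

**Lemma 1.** *The largest payout of a trade of size $x$ is $x/(1+R(G)x)$.*

*Proof.* Write $R=R(G)$. Let $q$ be a positive electrical potential with $q_s=1/(1+Rx)$ and $q_t=1$. Suppose a pool of resistance $r$ takes $a$ units of $u$ and pays in $v$. With $z=1+ra$,

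$$q_v^2\frac{a}{1+ra}-q_u^2a=\frac{q_u^2+q_v^2-q_u^2z-q_v^2/z}{r}\le\frac{(q_v-q_u)^2}{r}.$$

Summing over pools gives $y-q_s^2x\le(1-q_s)^2/R$, which rearranges to $y\le x/(1+Rx)$.

For equality, orient each pool so that $q_u\le q_v$, and let $i=(q_v-q_u)/r$ be its current. An input of $i/q_u$ buys exactly $i/q_v$. Current is conserved, so every inner balance is zero. The total current is $x/(1+Rx)$, so the trade spends $x$ and pays $x/(1+Rx)$. ∎

For a composition $E$, let $R(E)$ be the resistance of its route. Resistances add under $\otimes$, and conductances add under $\|$.

**Lemma 2.** *If every split of $E$ is proportional to its operands' conductances, then $E$ has swap function $x/(1+R(E)x)$. No other splits pay more on any input.*

*Proof.* Composing $x/(1+R_1x)$ with $x/(1+R_2x)$ gives $x/(1+(R_1+R_2)x)$. If $1/R=1/R_1+1/R_2$, then operand $j$ of a parallel composition receives $Rx/R_j$ and pays $(R/R_j)\,x/(1+Rx)$. The first claim follows by induction. The second is Lemma 1 applied to the route. ∎

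From now on we use these splits. At every trade size, a route $H$ has at best $R(H)/R(G)$ times the optimal slippage, and a composition attains this value. We call it the *slippage ratio*.

## 4 Undivided Pools

We first show why shares are needed.

**Theorem 1.** *Every network with $m$ pools has a path with slippage ratio at most $m$. For $m=3k-2$ and $k\ge2$, there is a network with $m$ pools in which every composition that uses each pool at most once has slippage ratio at least $m/6$.*

*Proof.* Some path in the decomposition of the electrical flow carries at least $1/m$. The potential drops $r_ef_e$ along it sum to $R(G)$, so its resistance is at most $mR(G)$.

For the second claim, take a ladder with upper rail $u_1\cdots u_k$, lower rail $v_1\cdots v_k$, and rungs $u_iv_i$ of resistance $1$. Let $s=u_1$ and $t=v_k$. As the rail resistances tend to zero, $R(G)$ tends to $1/k$, so we can arrange that $R(G)\le3/m$. It suffices to show that the composition's route $H$ has a cut consisting of at most two rungs, for then $R(H)\ge1/2$.

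Inner vertices of $H$ have degree at least two. The ladder has maximum degree three, and its terminals have degree two. No pool is used twice, so no two vertices of $H$ lie over one asset. Thus $H$ is a subgraph of the ladder.

*Gap* $p$ lies between positions $p$ and $p+1$. Call it *upper*, *lower*, or *double* according to which rails $H$ contains there. Declare gap $0$ upper and gap $k$ lower. There must be an upper gap $p$ and a lower gap $q>p$ with only double gaps between them. The rungs of $H$ at positions $p+1,\dots,q$ form a cut.

Suppose it contains three rungs, at $i<j<l$. Then $H$ with an added edge $st$ contains a subdivision of $K_4$ on $u_i,u_j,v_j,v_l$. Five connections lie between positions $i$ and $l$, and the sixth runs from $u_i$ through $s$ and $t$ to $v_l$. This is impossible, because $H$ with that edge is series-parallel. ∎

## 5 A Lower Bound for Divided Pools

### 5.1 The Network

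Fix integers $k\ge2$ and $d\ge1$, and a small $\delta>0$. A *block* of level $0$ is one pool of resistance $1$, called a *rung*. A block of level $h\ge1$ with terminals $\sigma,\tau$ consists of:

- for each $i\le k$, a chain $A_i$ from $\sigma$ to a new asset $a_i$;
- for each $j\le k$, a chain $B_j$ from a new asset $b_j$ to $\tau$;
- for each pair $(i,j)$, a *child* block of level $h-1$ with terminals $a_i,b_j$.

Each chain has $k^{2h-1}$ pools of resistance $\delta$, and the parts are otherwise disjoint. The $a_i$ and $b_j$ are the block's *corners*. Its *own assets* are those on its chains, other than $\sigma$ and $\tau$.

Let $G_{k,d}$ be a block of level $d$. Every inner asset is an own asset of exactly one block. There are $k^{2d}$ rungs and

$$m=(2d+1)k^{2d}$$

pools. By symmetry, the resistance of a level-$h$ block satisfies $R_h=2\delta k^{2h-2}+R_{h-1}/k^2$. We take $\delta=1/(mk^{2d+1})$, so that

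$$R(G_{k,d})\le k^{-2d}+\delta m=(1+1/k)\,k^{-2d}.\tag{1}$$

Here are two recursive compositions for a block. In each, $C_{i,j}$ is the composition already built for child $(i,j)$. The first is

$$\big\Vert_i\Big(A_i\otimes\big\Vert_j\big(C_{i,j}\otimes\tfrac1kB_j\big)\Big).$$

Its resistance obeys the recurrence for $R_h$. It has slippage ratio $1$ and size at most $km$. The second zigzags:

$$\big\Vert_i\Big(A_i\otimes\big\Vert_j\big(\tfrac13C_{i,j}\otimes\tfrac13\overline C_{i+j,j}\otimes\tfrac13C_{i+j,i}\big)\otimes B_i\Big).$$

Indices are taken modulo $k$, and the bar denotes reversal. Each child appears three times, and the resistance satisfies $R'_h=2\delta k^{2h-2}+9R'_{h-1}/k^2$. This composition has slippage ratio at most $9^d$ and size at most $3^dm$.

We will show that, for fixed $d$, there is essentially nothing between these two.

### 5.2 Crossings

Fix a route $H$ over $G_{k,d}$ of treewidth at most $w$. A *crossing* of a block is a simple path in $H$ such that:

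- its edges are shares of the block's pools;
- its ends lie over the block's two terminals, one over each;
- no other vertex lies over either terminal.

**Lemma 3.** *A crossing of a block of positive level contains an odd number of crossings of children, and these are edge-disjoint.*

*Proof.* Follow the crossing from $\sigma$ to $\tau$, and list its visits to vertices over corners. The first is over some $a_i$, and the last is over some $b_j$. Between consecutive visits, the path stays over a single chain or a single child. If it stays over a chain, it returns to the same corner, since it avoids $\sigma$ and $\tau$. The corner therefore changes exactly at crossings of children. Each change is between an $a$ and a $b$. ∎

Call a child *exposed* if some crossing of its parent contains exactly one crossing of a child, and that one crosses this child. Exposing children is expensive.

**Lemma 4.** *If $X$ vertices of $H$ lie over the own assets of a block of level $h\ge1$, then the block has at most $(3w+2)X/k^{2h-1}$ exposed children.*

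*Proof.* Let *row* $i$ consist of the own assets on $A_i$ and the non-terminal assets of all children $(i,j)$. Define *column* $j$ in the same way from $B_j$. Distinct rows are disjoint, as are distinct columns.

For each exposed child $(i,j)$, choose a crossing that witnesses this, and delete its first and last vertices. Write the remainder as $P^-P^0P^+$, where $P^0$ crosses the child. By the proof of Lemma 3, $P^-$ lies over row $i$ and passes over every own asset on $A_i$. Likewise, $P^+$ lies over column $j$ and passes over every own asset on $B_j$.

Let $U$ be the union of the paths $P^-$, and $W$ the union of the paths $P^+$. Each component of $U$ lies over one row, and has at least $k^{2h-1}$ vertices over own assets on the $A$-chains. The same holds for $W$, with columns and $B$-chains. Hence $U$ and $W$ together have at most $X/k^{2h-1}$ components.

The three kinds of subpath may meet in $H$, so we separate them. Form $H^*$ by taking three copies of each vertex and joining all copies of adjacent vertices. Tripling the bags of a tree decomposition shows that $H^*$ has treewidth at most $3w+2$. Place $U$ in the first copy, the inner vertices of the paths $P^0$ in the second, and $W$ in the third. The paths $P^0$ have disjoint interiors, because they lie over different children.

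Contract each component of $U$ or $W$ to a vertex, and each $P^0$ to an edge. This gives a minor of $H^*$ with one edge per exposed child. The minor is simple, because the ends of an edge determine its child's row and column. It therefore has at most $(3w+2)X/k^{2h-1}$ edges. ∎

Call a rung *marked* if it lies in an exposed block, possibly itself.

**Lemma 5.** *At most $(3w+2)|H|/k$ rungs are marked.*

*Proof.* A child of a level-$h$ block contains $k^{2h-2}$ rungs. By Lemma 4, the exposed children of that block contain at most $(3w+2)X/k$ rungs. Summed over all blocks, the values $X$ count each vertex over an inner asset once. Since $H$ is connected, there are fewer than $|H|$ such vertices. ∎

**Lemma 6.** *A crossing of a level-$h$ block either uses a share of a marked rung, or has at least $3^h$ edges that are shares of rungs.*

*Proof.* We use induction on $h$, the case $h=0$ being immediate. If the crossing contains at least three crossings of children, apply the hypothesis to each. Otherwise, by Lemma 3, it contains exactly one, and that child is exposed. By the hypothesis, the child's crossing uses some rung, and every rung of that child is marked. ∎

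### 5.3 The Bound

**Theorem 2.** *Every route $H$ over $G_{k,d}$ of treewidth at most $w$ satisfies*

$$\frac{R(G_{k,d})}{R(H)}\le\Big(1+\frac1k\Big)\Big(9^{-d}+\frac{(3w+2)\,|H|}{k^{2d+1}}\Big).$$

*In particular, every composition satisfies this bound with $w=2$.*

*Proof.* Give shares of marked rungs length $1$, shares of other rungs length $3^{-d}$, and all other edges length $0$. Every path between the terminals of $H$ contains a crossing of the top block. By Lemma 6, its length is at least $1$.

Let $\phi$ be the distance from the source terminal, truncated at $1$. Across an edge, $\phi$ changes by at most that edge's length. The shares of one rung have total conductance at most $1$. Dirichlet's principle and Lemma 5 give

$$\frac1{R(H)}\le9^{-d}k^{2d}+\frac{(3w+2)|H|}{k}.$$

Multiplying by (1) completes the proof. ∎

**Corollary 1.** *Fix $w$, and consider routes of treewidth at most $w$.*

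1. *Fix $d$ and $1\le\alpha<9^d$. As $k\to\infty$, every route over $G_{k,d}$ with slippage ratio at most $\alpha$ has size $\Omega(m^{1+1/(2d)})$.*
2. *There are networks with arbitrarily large $m$ in which any route with size at most $\Lambda m$ and slippage ratio at most $\Lambda$ has $\Lambda\ge\exp(\Omega(\sqrt{\log m}))$.*

*Proof.* For the first claim, Theorem 2 gives

$$|H|\ge\frac{k^{2d+1}}{3w+2}\Big(\frac1{\alpha(1+1/k)}-9^{-d}\Big),$$

and the last factor tends to a positive constant.

For the second, take $k=(3w+2)(2d+1)81^d$, so that $\log m=\Theta(d^2)$. Theorem 2 gives $1/\Lambda\le2(9^{-d}+81^{-d}\Lambda)$. This fails whenever $\Lambda\le9^d/4$. ∎

The two compositions of Section 5.1 show that both the threshold $9^d$ and the exponent $1+1/(2d)$ are exact for these networks.

## 6 Operators

We now construct small compositions for arbitrary networks. Throughout this section, networks have $m\le M$ pools, $M\ge3$, and $\beta\ge1$ is a real parameter. Implied constants are absolute.

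A *strand* is a sequential composition of shares. An *$(L,Z)$-reduction* of $G$ is a network $G'$, on a subset of the assets and with the same terminals, such that:

- each pool of $G'$ is a parallel composition of strands from $G$;
- there are at most $Z$ strands in all, each with at most $L$ leaves;
- the shares of each pool of $G$ sum to at most $1$.

By Lemma 2, each composite pool trades like a constant-product pool, so $G'$ can be reduced in turn. Copying an entire composite pool at each use would be too costly. The next lemma avoids that.

**Lemma 7.** *If $G'$ is an $(L,Z)$-reduction of $G$ and $E'$ is a composition over $G'$, there is a composition $E$ over $G$ with $R(E)=R(E')$ and $|E|\le L(|E'|+Z)$.*

*Proof.* Consider a pool of $G'$ with conductance $c$. Lay out its strands as consecutive subintervals of $[0,c]$, with lengths equal to their conductances. Do the same for the leaves of $E'$ that are shares of this pool.

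Replace each leaf by the parallel composition of the strands it overlaps, reversed if necessary. Scale each strand so that its conductance is the length of the overlap. The leaf's conductance is unchanged, and no strand is overdrawn. The number of overlaps is at most the number of leaves plus the number of strands. Summing over the pools of $G'$ gives the size bound. ∎

### 6.1 Removing Assets

**Lemma 8.** *A network $G$ with $n$ inner assets has an $(O(\beta\log M),m)$-reduction $G'$ with at most $n/\beta$ inner assets, at most $m$ pools, and $R(G')\le R(G)$.*

*Proof.* Orient the pools along the electrical flow $f$, and decompose $f$ into at most $m$ simple paths. Make each inner asset a *hub* independently with probability $1/(2\beta)$, and let $L=\lceil6\beta\ln M\rceil$.

The probability of more than $n/\beta$ hubs is at most $1/2$. The paths contain at most $M^2$ runs of $L$ consecutive inner assets, and each run misses the hubs with probability at most $M^{-3}$. So some set of at most $n/\beta$ hubs meets every run.

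Cut the paths at these hubs. This writes $f=\sum_Px_P\mathbf 1_P$, where each segment $P$ has at most $L$ pools and its ends are hubs or terminals. By Carathéodory's theorem for cones, we may assume that at most $m$ coefficients $x_P$ are positive.

Turn each remaining $P$ into a strand by taking the share $x_P/f_e$ of each $e\in P$. These strands are the pools of $G'$. Sending $x_P$ along each is a unit flow in $G'$, with energy

$$\sum_Px_P^2\sum_{e\in P}\frac{r_ef_e}{x_P}=\sum_er_ef_e^2=R(G).\qquad∎$$

### 6.2 Removing Pools

We would like to keep a random sample of the pools and deepen each survivor. A survivor's extra depth must come from other pools, along many short detours. We first arrange that no pool is asked to supply too much.

**Lemma 9.** *Suppose $G$ has $n$ assets and at most $J$ distinct resistances. Let $g,T\ge1$ be integers. Each ordering of the pools can be assigned a set of* covered *pools, and $T$ edge-disjoint* detours *for each covered pool, with these properties.*

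1. *A detour for $e$ is a path between its ends, made of at most $2g-1$ uncovered pools of resistance $r_e$.*
2. *At most $2JTn^{1+1/g}$ pools are uncovered.*
3. *Under some distribution on orderings, every pool lies on at most $2gT$ detours in expectation.*

*Proof.* For each resistance, maintain $T$ initially empty graphs. Scan the pools in order. Put each pool into the first graph for its resistance in which its ends are not yet joined by a path of at most $2g-1$ pools. If there is no such graph, the pool is covered, and each of the $T$ graphs supplies one detour.

None of these graphs has a cycle of length at most $2g$. By the standard girth bound, each has at most $n^{1+1/g}+n$ edges [2]. This proves the first two properties.

For the third, let $y$ be any probability vector on the pools, and order them by increasing $y_e$. Detours for $e$ use only earlier pools. If $\ell_e$ counts the detours through $e$, then

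$$\sum_ey_e\ell_e\le\sum_{e\text{ covered}}T(2g-1)y_e\le2gT.$$

By the minimax theorem, one distribution on orderings has $\mathbb E\,\ell_e\le2gT$ for every $e$. ∎

**Lemma 10.** *Let $G$ have $n$ assets, and let $1\le g\le\ln M$ be an integer. There is a $(2g,O(m\log M))$-reduction $G'$ with $R(G')\le800g^2R(G)$ whose number of pools is at most*

$$\min\{m,\ m/\beta+O(\beta\,n^{1+1/g}\log^2M)\}.$$

*Proof.* **Rounding.** Write $R=R(G)$. Delete all pools of resistance above $2MR$. Their total conductance is at most $1/(2R)$, so by Dirichlet's principle the effective resistance is now at most $2R$.

By taking shares, round every remaining resistance up to the form $2^jR/M$, with $j\ge0$ an integer. This replaces $r_e$ by at most $2r_e+R/M$. An electrical unit flow carries at most $1$ on each pool, so the resulting network $G_1$ has $R(G_1)\le5R$. It has $J=O(\log M)$ distinct resistances. From here on, $r_e$ and $c_e$ refer to $G_1$.

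**Sampling.** Let $p=1/(8\beta)$ and $T=\lceil12\ln M/p\rceil$. Apply Lemma 9, and write $Q=2JTn^{1+1/g}$. Fix one ordering, and call its set $K$ of uncovered pools the *backbone*.

For each $e\notin K$, independently draw an ordering $\omega_e$ from the lemma's distribution.

- If $e$ is uncovered in $\omega_e$, *keep* it and set $\xi_e=1$.
- Otherwise, with probability $p$, *select* it and set $\xi_e=1/p$.
- In the remaining case, set $\xi_e=0$.

The $\xi_e$ are independent, with mean $1$ and variance at most $1/p$. Set $\xi_e=1$ on $K$, and let $G_2$ be the network with conductances $\xi_ec_e$. We claim that each of the following holds with probability at least $7/8$.

(a) $G_2$ has at most $16Q+m/\beta$ pools.

(b) At most $8pm$ pools are selected.

(c) $R(G_2)\le16R(G_1)$.

(d) Every pool lies on at most $4gpT$ detours of selected pools, where a selected pool $e$ uses its detours from $\omega_e$.

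Claims (a) and (b) follow from Markov's inequality, since the expectations are at most $2Q+pm$ and $pm$.

For (c), let $f$ be the electrical flow of $G_1$. For $e\notin K$, let $u_e$ be the unit flow spread evenly over the $T$ detours of $e$ in the backbone. Its energy is at most $2gr_e/T$. Send $\xi_ef_e$ through each $e\notin K$, and send

$$f|_K+\sum_{e\notin K}(1-\xi_e)f_eu_e$$

through the backbone. This is a unit flow in $G_2$. The expected energy on $e\notin K$ is $\mathbb E[\xi_e]r_ef_e^2=r_ef_e^2$. On the backbone, cross terms vanish in expectation. The expected total energy is therefore at most

$$R(G_1)+\sum_{e\notin K}\frac{2g}{pT}\,r_ef_e^2\le2R(G_1).$$

Markov's inequality gives (c).

For (d), fix a pool. The detours of any one $e$ are edge-disjoint, so the number through our pool is a sum of independent indicators. Its mean is at most $2gpT$. By the Chernoff bound, it exceeds $4gpT$ with probability at most $\exp(-2gpT/3)\le M^{-8}$. A union bound gives (d).

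**Assembly.** Fix an outcome satisfying (a)–(d), and let $\lambda=1/(5g)$. Represent each backbone or kept pool by a $\lambda$-share of itself. Represent each selected pool by the parallel composition of its $T$ detours, taking a $\lambda/(pT)$-share of every pool on them. By (d), the shares of any pool sum to at most $\lambda(1+4g)\le1$. We have thus defined a reduction $G'$.

The composite that represents a selected pool $e$ has conductance at least

$$T\cdot\frac{\lambda}{pT}\cdot\frac{c_e}{2g}=\frac{\xi_ec_e}{10g^2}.$$

Backbone and kept pools also have conductance at least $\xi_ec_e/(10g^2)$. Hence $R(G')\le10g^2R(G_2)\le800g^2R$.

The network $G'$ has one pool for each pool of $G_2$, so (a) bounds their number. By (b), there are at most $m+8pmT=O(m\log M)$ strands. ∎

## 7 An Upper Bound for Divided Pools

**Theorem 3.** *There is an absolute constant $C$ such that, for every network with $m\ge3$ pools and every integer $1\le g\le\ln m$, some composition has slippage ratio at most $(800g^2)^g$ and size at most*

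$$m^{1+3/g}(C\ln m)^{2g+4}.$$

*Proof.* Let $M=m$, $\beta=m^{1/g}$, and $N_i=m/\beta^i$. Let $G^{(0)}$ be the component containing the terminals. It has fewer than $m$ inner assets. For $i=1,\dots,g$, obtain $G^{(i)}$ from $G^{(i-1)}$ by applying Lemma 8 and then Lemma 10.

Then $G^{(i)}$ has fewer than $N_i$ inner assets. Since $N_g=1$, all pools of $G^{(g)}$ join $s$ to $t$. Their parallel composition has resistance at most $(800g^2)^gR(G)$. Lemma 7 carries it back to a composition over $G$ with the same resistance.

To bound its size, let $m_i$ be the number of pools in $G^{(i)}$. In round $i$, Lemma 10 is applied to $n\le3N_i$ assets, so $n^{1+1/g}\le9\beta N_i$. Therefore

$$\frac{m_i}{N_i}\le\frac{m_{i-1}}{N_{i-1}}+O(\beta^2\log^2m),$$

and $m_i/N_i=O(\beta^2\log^3m)$ for every $i$.

Let $S_i$ be the size of the composition over $G^{(i)}$, so that $S_g=m_g$. Two applications of Lemma 7 give

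$$S_{i-1}\le A\beta\,(S_i+m_{i-1}\ln m),$$

where $2\le A=O(\log^2m)$. Dividing by $N_{i-1}=\beta N_i$,

$$\frac{S_{i-1}}{N_{i-1}}\le A\Big(\frac{S_i}{N_i}+O(\beta^3\log^4m)\Big).$$

It follows that $S_0=O(mA^g\beta^3\log^4m)$, as claimed. ∎

Let $\eta(\alpha)$ be the infimum of those $\eta$ for which every network has a composition of slippage ratio at most $\alpha$ and size $O(m^{1+\eta})$. Let $\Lambda(G)$ be the infimum, over compositions, of the larger of the slippage ratio and the size per pool. Let $\Lambda(m)$ be its supremum over networks with at most $m$ pools.

**Corollary 2.** *As $\alpha\to\infty$ and $m\to\infty$, respectively,*

$$\Omega\Big(\frac1{\log\alpha}\Big)\le\eta(\alpha)\le O\Big(\frac{\log\log\alpha}{\log\alpha}\Big),$$

$$e^{\Omega(\sqrt{\log m})}\le\Lambda(m)\le e^{O(\sqrt{\log m\log\log m})}.$$

*Proof.* For $\eta$, apply Corollary 1 with $d=\lfloor\log_9\alpha\rfloor+1$, and Theorem 3 with the largest $g$ for which $(800g^2)^g\le\alpha$.

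For the lower bound on $\Lambda$, take the largest network from the proof of Corollary 1(2) that has at most $m$ pools. It has $d=\Theta(\sqrt{\log m})$. For the upper bound, apply Theorem 3 with $g=\lceil\sqrt{\ln m/\ln\ln m}\rceil$. ∎

## 8 Related Work

The closest work is by Engel and Herlihy, who define the two operators [8] and analyze how slippage and divergence loss behave under them [9]. Those papers study a given composition. They do not compare the best composition with the network it is drawn from. Duffin [7] characterized series-parallel networks by the absence of a Wheatstone bridge, the obstruction used in Theorem 1. We know of no earlier worst-case trade-off between a composition's size and its slippage.

Angeris, Chitra, Evans, and Boyd [4] formulate unrestricted routing as a convex program, and Diamandis *et al.* [5] give an efficient algorithm for it. That optimum is our benchmark. Shares are an instance of the scaling rule of Angeris *et al.* [3]. Lemmas 1 and 2 are elementary, and we claim no novelty for them.

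Several recent papers study practical limits on routing. Xu *et al.* [17] restrict a router to pool-disjoint paths and measure the resulting loss experimentally. Theorem 1 bounds that loss in the worst case. Escudero, Lara, and Sama [10] charge a fixed gas fee for each pool used, without restricting the route's shape. Xi and Moallemi [16] measure suboptimal routing among pools for one asset pair.

The upper bound borrows from graph algorithms. Sampling hubs to meet long paths is due to Ullman and Yannakakis [15]. Lemma 9 uses the greedy spanner of Althöfer *et al.* [2], and a duality between stretch and congestion in the style of Räcke [13]. Retaining disjoint spanners while sampling the other edges is due to Koutis and Xu [11]. Their sparsifier may reweight edges freely, whereas ours must build the added depth from existing pools. Alternating vertex and edge reduction is familiar from Laplacian solvers [14], and the final balance of parameters resembles that of Alon *et al.* [1].

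## 9 Conclusions

For stable, fee-free constant-product networks, sequential and parallel composition of shares can reach bounded slippage ratio with any size exponent above one. They cannot always reach it with $m^{1+o(1)}$ swaps, and finitely many additional wiring operators do not change this.

The immediate open problem is the $\log\log$ gap in Corollary 2. Our construction pays for detours of length about $2g$ in each of $g$ rounds, while our lower bound forces only three crossings per level.

The model also leaves questions open. Fees would penalize both the long chains of Section 5 and the detours of Section 6. Our shares keep separate states, so the lower bounds do not cover a program that calls one pool repeatedly and lets opposite trades cancel. Finally, we have not treated pools with more than two assets, where the projection and virtualization operators of [8] come into play.
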